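# Preservation of completeness under conditioning in discrete triangular systems is undecidable

Claude

*Autonomous unpublished manuscript*

**Summary.** For distributions generated over a directed acyclic graph, the independences implied for any conditioning set can be computed from the graph alone. Wermuth and Cox did this with edge matrices, and they used completeness of conditional families to argue that dependences are induced. We ask whether completeness can itself be traced through a change of conditioning set. For two single variables and a set $C$, we call completeness preserved if, for every choice of finite numbers of levels, generic completeness in the margin entails generic completeness given $C$. We prove that no algorithm decides this property of a graph. For every Diophantine equation we construct a graph in which the numbers of levels at which preservation fails encode exactly the solutions. Hence the size of a smallest counterexample has no computable bound. If the underlying ranks need only be compared up to a factor depending on the graph, a separation criterion gives the answer.

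*Keywords*: Completeness; Contingency tables; Directed acyclic graphs; Generic rank; Hilbert's tenth problem; Triangular systems

## 1. Introduction

### 1.1. Completeness and changes of the conditioning set

A triangular system is a joint distribution that factorizes over a directed acyclic graph with node set $N$, called its parent graph, as

$$f_N=\prod_{v\in N}f_{v|\mathrm{par}_v}. \tag{1}$$

Wermuth and Cox (2004) derived, by transforming the edge matrix of this graph, the independences that follow when conditioning sets are changed. Their theorem 4(a) shows that the answer does not depend on distributional form: a partial correlation that vanishes in all linear systems corresponds to an independence in all systems (1).

Their treatment of dependence, in lemmas 5 and 6 and theorem 4(b), uses a second property. The family of distributions of $Y_i$ given $Y_k$ is *complete* if $E\{h(Y_i)\mid Y_k\}=0$ implies $h=0$. The same property gives identification with instruments and with proxies (Newey and Powell, 2003; Miao *et al.*, 2018). Wermuth and Cox assume it, under a fixed conditioning set. A natural improvement would bring it within the calculus, so that the graph shows whether completeness survives conditioning on a set $C$.

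Two cases are covered already. If the system is Gaussian, or if $Y_i$ is binary, completeness amounts to dependence, and the edge matrices show whether it holds for almost all parameter values.

A small example shows what else can happen. Take the graph with arrows

$$k\to t\to i,\qquad k\to u\to s\to i,\qquad s\to t. \tag{2}$$

Let $Y_i$ and $Y_k$ have four levels and let the other variables be binary. The marginal table of $Y_k$ and $Y_i$ can have rank 4, since $Y_t$ and $Y_s$ can each carry one binary digit of $Y_k$. Now fix $Y_u$. Each row of the table is then a multiple of a fixed linear transform of the array $f(y_t\mid y_s,y_k)$. These arrays sum to 1 over $y_t$, so they span at most three dimensions. The two variables remain dependent, but completeness is lost for every parameter value.

We show that effects of this kind can express arbitrary integer arithmetic. The main result, theorem 2 with its corollary, is that the following question is undecidable.

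> Given a parent graph, nodes $i$ and $k$ and a set $C$, is it true for all finite numbers of levels that, if $Y_i\mid Y_k$ is complete for almost all parameter values, then it is also complete given $Y_C$ for almost all parameter values?

Thus no edge matrix formula, path criterion or other algorithm, however slow, can answer it.

The relation to earlier work is as follows. For linear systems, generic ranks are given by trek separation (Sullivant *et al.*, 2010). For discrete systems, Meek (1995) showed that separation determines generic independence whatever the numbers of levels. Chen *et al.* (2024) relate ranks of tables to separating sets under additional faithfulness and full rank assumptions. For tensor networks, generic ranks can fall below the bound given by cuts (Cui *et al.*, 2016; Gesmundo *et al.*, 2018). That completeness cannot be tested from data in nonparametric models (Canay *et al.*, 2013) is a different limitation, since our question involves no sampling.

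The closest undecidability results concern implications between conditional independences (Kühne and Yashfe, 2022; Li, 2023), including those imposed by two directed acyclic graphs together (Li, 2024). They rest on exact functional relations between variables. Here there is one graph and one pair of variables, and the distributions are strictly positive and generic. We use Hilbert's tenth problem to compare two counting functions, an idea that Ioannidis and Ramakrishnan (1995) applied to database queries. The difficulty in our setting is that no number of levels may be prescribed, and no two may be required to be equal.

### 1.2. Outline of the paper

Section 2 expresses completeness by generic ranks. Section 3 shows that separation compares these ranks up to a constant factor. Section 4 introduces subgraphs whose ranks can be calculated exactly, and Section 5 uses them to encode equations. The parent graph is assembled and the main theorem is proved in Section 6. Section 7 gives consequences and limitations.

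## 2. Terminology and generic ranks

A *level vector* $d=(d_v)_{v\in N}$ gives each variable a finite number $d_v\ge2$ of levels. The corresponding family consists of all strictly positive distributions (1). We call $f_{v|\mathrm{par}_v}$ the kernel at $v$. A *signed kernel* is any real function of $(y_v,y_{\mathrm{par}_v})$ that sums to 1 over $y_v$.

Fix distinct nodes $i$ and $k$ and a set $C$ containing neither. For a level combination $y_C$, the *table given $C$* is the $d_k\times d_i$ matrix with entries $f(y_k,y_i,y_C)$. The family $Y_i\mid Y_k$ is complete given $Y_C=y_C$ if and only if this table has rank $d_i$.

Let $R_C(d)$ be the largest rank of the table in the family. It does not depend on $y_C$, because levels may be relabelled.

*Lemma 1* (generic ranks). For almost all members of the family, every table given $C$ has rank $R_C(d)$. The largest rank is unchanged if signed kernels are admitted, and it is computable from the graph and $d$.

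*Proof.* The systems of signed kernels form an affine space, in which the positive systems form a non-empty open set. Each minor of each table is an explicit polynomial with integer coefficients on this space. Such a polynomial is either identically zero, which can be checked, or non-zero almost everywhere. □

In particular, kernels with zero entries may be used to prove lower bounds. We say that *completeness is preserved by conditioning on $C$* if

$$R_\emptyset(d)=d_i\ \text{ implies }\ R_C(d)=d_i\qquad\text{for every level vector } d. \tag{3}$$

This is a property of the graph, the pair and the set $C$ alone.

## 3. Comparison of ranks by separation

Let $\mathrm{an}_C$ consist of $\{i,k\}\cup C$ and all ancestors of these nodes. Join two nodes of $\mathrm{an}_C\setminus C$ whenever both lie in $\{v\}\cup\mathrm{par}_v$ for some $v\in\mathrm{an}_C$. This is the moral graph of Lauritzen *et al.* (1990) with $C$ deleted.

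A *cut for $C$* is a subset of $N$ that meets every path from $i$ to $k$ in this graph, end points included. Let $\kappa_C(d)$ be the minimum of $\prod_{v\in S}d_v$ over all such cuts $S$. The next proof adapts the flow argument of Cui *et al.* (2016) to normalized kernels.

*Lemma 2* (ranks and cuts). For every level vector,

$$2^{-|N|}\kappa_C(d)\le R_C(d)\le\kappa_C(d).$$

*Proof.* Variables outside $\mathrm{an}_C$ sum out of expression (1). A cut containing $i$ or $k$ bounds the rank trivially. Fixing the variables of any other cut splits the product of kernels into a part on the side of $i$ and a part on the side of $k$. The table is then a sum of at most $\prod_{v\in S}d_v$ matrices of rank at most 1.

For the lower bound put $b_v=\lfloor\log_2(d_v-1)\rfloor$, so that $d_v/2\le2^{b_v}\le d_v-1$. By Menger's theorem with node capacities there are $b$ paths from $i$ to $k$, repetitions allowed, that use each node $v$ at most $b_v$ times. Here $b$ is the minimum of $\sum_{v\in S}b_v$ over cuts, so $2^b\ge2^{-|N|}\kappa_C(d)$.

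Let each variable in $\mathrm{an}_C$ record either failure or one binary digit for each path through its node. Node $v$ draws its digits uniformly. It records failure instead if a parent has failed, or if two nodes of $\{v\}\cup\mathrm{par}_v$ have different digits for the same path.

If no node of $\{i,k\}\cup C$ fails, then no node of $\mathrm{an}_C$ fails, and $i$ and $k$ carry the same $b$ digits. Every string of digits occurs in this way with positive probability. So one table given $C$ has a non-singular diagonal submatrix of order $2^b$. □

*Theorem 1* (comparison up to a constant). For two conditioning sets $B$ and $C$ the following statements are equivalent:

(a) there is a constant $\lambda$ such that $R_B(d)\le\lambda R_C(d)$ for all $d$;

(b) $R_B(d)\le2^{|N|}R_C(d)$ for all $d$;

(c) every cut for $C$ is a cut for $B$.

*Proof.* Statement (c) gives $\kappa_B\le\kappa_C$, hence (b) by lemma 2, and (b) gives (a).

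Suppose that $S$ is a cut for $C$ but not for $B$. Then every cut for $B$ contains a node outside $S$. Give the nodes of $S$ two levels and let all other numbers of levels tend to infinity. By lemma 2, $R_C$ stays bounded and $R_B$ does not, so (a) fails. □

An exponential constant is needed in (b). Take $q$ copies of graph (2) that share only $i$ and $k$, let $B=\emptyset$ and let $C$ consist of the copies of $u$. Then (c) holds. Make the copies of $t$ binary, give the copies of $s$ and $u$ each $\sigma$ levels, and give $i$ and $k$ each $(2\sigma)^q$ levels. The argument after display (2) gives $R_\emptyset=(2\sigma)^q$ and $R_C\le(\sigma+1)^q$. Letting $\sigma$ increase shows that $\lambda\ge2^q$.

## 4. Modules and their ranks

### 4.1. Three constructions

A *link* on a node set $S$ is a new childless node with parent set $S$. Links will be conditioned on. With signed kernels, a link then contributes an arbitrary real function of $y_S$ to the product (1). This is the familiar use of an observed common child (Pearl, 1988).

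A *module* is a directed acyclic graph with four kinds of node: relays, leaves, controls and links. Two relays, $\alpha$ and $\omega$, are its *terminals*. Each module has a *value* $V$, which is a function of the numbers of levels of its leaves.

Modules are built by the following rules. In each rule $\alpha$ and $\omega$ are new relays. The modules being combined are disjoint, and module $j$ has terminals $\alpha_j,\omega_j$ and value $V_j$.

(a) *Single leaf.* Take a leaf $x$ and links on $\{\alpha,x\}$ and $\{x,\omega\}$. The value is $d_x$.

(b) *Product.* Take modules 1 and 2 and links on $\{\alpha,\alpha_1,\alpha_2\}$ and $\{\omega_1,\omega_2,\omega\}$. The value is $V_1V_2$.

(c) *Switch.* For $p=1$ or $p=2$ take modules $0,1,\dots,p$. For $j=1,\dots,p$ add a control $v_j$ with parents $\alpha$ and $\alpha_j$. Add links on $\{\alpha\}$, on $\{\omega_1,\dots,\omega_p,\alpha_0\}$ and on $\{v_1,\dots,v_p,\omega_0,\omega\}$. The value is

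$$V=\sum_{S\subseteq\{1,\dots,p\}}\min\Big(V_0,\prod_{j\in S}V_j\Big). \tag{4}$$

Values are non-decreasing in the numbers of levels of the leaves. Within a module, relays and leaves have no parents, and each is a parent of some link. All children of controls are links.

To obtain a *matrix of the module*, choose a real function for each link and a signed kernel for each control. Multiply these, and sum over the variables at all leaves, controls and non-terminal relays. The result $X$ has rows indexed by $y_\alpha$ and columns indexed by $y_\omega$.

### 4.2. Values as ranks

*Lemma 3* (rank of a module).

(i) If all controls are binary, every matrix of the module has rank at most $V$.

(ii) If every relay has at least $h\ge1$ levels, some matrix of the module has rank at least $\min(h,V)$.

*Proof.* For part (ii) we use only two levels of each control, so we may take the controls to be binary throughout. We argue by induction on the construction. Write $X_j$ for a matrix of module $j$ and $r_j$ for its rank.

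For a single leaf, $X$ is a product of two arbitrary matrices with inner dimension $d_x$. For a product, $X=\Lambda(X_1\otimes X_2)\Lambda'$ with $\Lambda$ and $\Lambda'$ arbitrary. Both claims follow in these two cases.

For a switch, fix $y_\alpha$ and write the kernel of $v_j$, with levels 0 and 1, as

$$\mathbf 1(y_{v_j}=0)+(2y_{v_j}-1)\,g_j(y_{\alpha_j}).$$

The row vectors $g_j$ are arbitrary and may be chosen afresh for each $y_\alpha$. The functions

$$\chi_S=\prod_{j\in S}(2y_{v_j}-1)\prod_{j\notin S}\mathbf 1(y_{v_j}=0),\qquad S\subseteq\{1,\dots,p\},$$

are linearly independent.

Let $\Lambda$ be the matrix of the second link, with columns indexed by $y_{\alpha_0}$. Leave out the first and third links for the moment. The row belonging to $y_\alpha$, as a function of $(y_{v_1},\dots,y_{v_p},y_{\omega_0})$, is then

$$\sum_S\chi_S\otimes\big\{(g_1^SX_1\otimes\dots\otimes g_p^SX_p)\Lambda X_0\big\}, \tag{5}$$

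where $g_j^S=g_j$ if $j\in S$, and otherwise $g_j^S$ is the row $\mathbf 1$ of 1s.

Let $W_S$ be the tensor product whose $j$th factor is the row space of $X_j$ if $j\in S$, and the span of $\mathbf 1X_j$ otherwise. Every row (5) lies in

$$W=\bigoplus_S\chi_S\otimes(W_S\Lambda X_0),\qquad \dim W\le\sum_S\min\Big(r_0,\prod_{j\in S}r_j\Big). \tag{6}$$

The first link rescales the rows and the third applies an arbitrary linear map to them. This proves part (i).

For part (ii) choose $X_j$ with $r_j\ge\min(h,V_j)$. By rescaling the rows of $X_j$ with non-zero numbers, through a link containing $\alpha_j$, we may arrange that $\mathbf 1X_j\ne0$. Then $\dim W_S=\prod_{j\in S}r_j$. For each $S$, almost every $\Lambda$ gives $\dim(W_S\Lambda X_0)=\min(r_0,\dim W_S)$. Hence some $\Lambda$ gives equality in (6), and then $\dim W\ge\min(h,V)$.

The rows (5) span $W$. Indeed, replacing each $g_j$ by $z_jg_j$ turns (5) into a polynomial in $z_1,\dots,z_p$ whose coefficients are the separate summands, and the summands for a given $S$ span the corresponding part of $W$.

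We can therefore assign $\min(h,V)$ independent rows to different levels of $\alpha$. Take the function of the first link to be 1. Since $d_\omega\ge h$, the third link can keep these rows independent. □

A binary leaf has value 2. A switch with $p=1$ and $V_0=V_1$ has value $V_1+1$. Thus every integer greater than 1 is the value of a module with binary leaves.

## 5. Equations as comparisons of values

A polynomial is *multiaffine* if it has degree at most 1 in each unknown. A *simple system* is a finite set of equations $\phi=\psi$ in integer unknowns $m_1,\dots,m_n\ge2$. In each equation $\phi$ and $\psi$ are required to be multiaffine, to have non-negative integer coefficients and to have no unknown in common.

We use the theorem of Davis, Putnam, Robinson and Matiyasevich: no algorithm decides whether a given polynomial with integer coefficients has a zero in non-negative integers (Matiyasevich, 1993).

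Solvability of simple systems is therefore undecidable. To see this, shift the unknowns by 2 and move the negative terms to the other side. Then replace every occurrence of an unknown by a new unknown, and add equations saying that copies of the same unknown agree.

*Lemma 4* (encoding a system). Suppose that $m_n$ occurs in no equation of a given simple system. Then we can construct an integer $K=2^e$, and a module in which each leaf is either unlabelled or carries one of the labels $1,\dots,n$, with every label used, such that the following holds.

Let $A(m)$ be the value of the module when the unlabelled leaves are binary and the leaves with label $l$ have $m_l$ levels. Put

$$F(m)=K\prod_{l=1}^n(Km_l+1).$$

Then, for integers $m_1,\dots,m_n\ge2$, we have $A(m)<F(m)$ if and only if $m$ solves the system.

*Proof.* Let $P=\sum(\phi-\psi)^2-1$, with the sum taken over the equations. Then $P(m)=-1$ at solutions and $P(m)\ge0$ elsewhere.

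Call a monomial *proper* if it is multiaffine and differs from $m_1\cdots m_n$; the constant monomial is proper. Negative coefficients of $P$ arise only from the terms $-2\phi\psi$ and $-1$, so they occur only at proper monomials. Every monomial of $P$ that is not proper contains a square. Let $J$ be the number of monomials that are proper or occur in $P$.

Write

$$F=4^JT+U,\qquad T=4^{-J}K^{n+1}m_1\cdots m_n.$$

The polynomial $U$ consists of all proper monomials, each with coefficient at least $K$. Choose $K=2^e>4^J$ so large that

- every proper monomial has coefficient at least 3 in $U+P-J$, and
- $(K+1)^n-K^n\le4^{-J}K^n$.

The second condition gives $U(m)\le T(m)$. The first gives

$$U+P-J=M_1+\dots+M_J,$$

where each $M_j$ is a monomial multiplied by a positive integer, and $M_j(m)\ge3$ whenever all $m_l\ge2$.

By the remark after lemma 3 and the product rule, there are modules with values $T$, $M_j$ and $Z_j=3\cdot4^{j-1}T$. Using new nodes for each of them, apply switches with $p=2$ to obtain the values $A_0=T$ and

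$$A_j=1+\min(Z_j,A_{j-1})+\min(Z_j,M_j)+\min(Z_j,A_{j-1}M_j),\qquad j=1,\dots,J.$$

We take $A=A_J$. Every label is used, since every unknown occurs in $T$.

Put $D_j=A_j-4^jT$, so that $D_0=0$. If $D_{j-1}\ge0$, then $A_{j-1}M_j\ge Z_j$, and therefore

$$D_j=1+\min(2\cdot4^{j-1}T,\,D_{j-1})+\min(Z_j,M_j).$$

Both truncation points are at least $T$. Induction now gives

$$\min\Big\{T,\sum_{l\le j}(M_l+1)\Big\}\le D_j\le\sum_{l\le j}(M_l+1).$$

For $j=J$ the sum equals $U+P$. At a solution, $D_J\le U-1$ and so $A\le F-1$. Elsewhere, $D_J\ge\min(T,U)=U$ and so $A\ge F$. □

## 6. The parent graph

The graph is designed so that $F$ governs the marginal table and $A$ governs the table given $C$. Since no numbers of levels can be prescribed, we must make sure that unintended choices cannot cause a spurious loss of rank. Three devices achieve this.

- Leaves with the same label are placed in series in the margin, so that only the smallest of them matters there.
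- All relays are placed in series in the margin, so that each has at least $R_\emptyset(d)$ levels.
- The constants in $F$ are supplied by nodes that also contribute factors to the conditional rank. These factors compensate for any levels beyond two.

### 6.1. Construction

Take the module of lemma 4 and let $L_l$ be its set of leaves with label $l$. Form its product with $ne$ further single leaves $c_{lj}$, for $1\le l\le n$ and $1\le j\le e$. Call the resulting module $\mathcal H$. Let $\alpha$ and $\omega$ be its terminals, and list all its relays, terminals included, as $w_1,\dots,w_q$.

Put $n^*=n+(n+1)e$. Add nodes $i$ and $k$, and nodes $s_l$ and $t_l$ for $1\le l\le n^*$. Add the arrows

$$k\to t_l,\qquad s_l\to t_l. \tag{7}$$

Add one link on $\{k,\alpha\}$ and one link on the set consisting of $\omega$, $i$ and all the $s_l$ and $t_l$.

By a *divided arrow* from $u$ to $v$ we mean a path $u\to o\to v$ through a new *dividing node* $o$. Order each set $L_l$ arbitrarily, and add divided arrows

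(a) from $k$ to each $s_l$;

(b) from each node of $L_l$ to the next, for $l\le n$;

(c) to $t_l$ from the first node of $L_l$ and from $c_{l1},\dots,c_{le}$, for $l\le n$;

(d) to $w_1$ from each node of the set $O$, which consists of all the $s_l$, $t_l$ and $c_{lj}$ and the last node of each $L_l$;

(e) from each $w_j$ to $w_{j+1}$, for $j<q$, and from $w_q$ to $i$.

Call this graph $G$. Links have no children and controls have only links as children, so neither lies on a directed cycle. The arrows (7) and (a)–(e) form no directed cycle either. Thus $G$ is a parent graph. Let $C$ consist of all links and all dividing nodes.

For a level vector $d$ define

$$m_l(d)=\min_{v\in L_l}d_v,\qquad\gamma_l=\prod_{j=1}^ed_{c_{lj}},\qquad\gamma=\prod_{l=1}^n\gamma_l.$$

Put $\delta_l=\gamma_lm_l(d)$ for $l\le n$ and $\delta_l=1$ for $l>n$, and let

$$\Phi=\prod_{l=1}^{n^*}d_{s_l}\{(d_{t_l}-1)\delta_l+1\},\qquad \Psi=\prod_{l=1}^{n^*}\{(d_{t_l}-1)d_{s_l}+1\}. \tag{8}$$

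### 6.2. The marginal and the conditional table

*Lemma 5* (marginal rank). For every level vector,

$$R_\emptyset(d)\le\min(d_i,d_k,d_{w_1},\dots,d_{w_q},\Phi).$$

Moreover $R_\emptyset(d)=\Phi$ under the following conditions: all $t_l$ are binary; the nodes within each $L_l$ have equal numbers of levels; $i$, $k$ and all relays have $\Phi$ levels; and each dividing node has as many levels as its parent.

*Proof.* Links and controls are not ancestors of $i$ or $k$, and they sum out. Summing out the dividing nodes leaves a triangular system in which the divided arrows are ordinary arrows.

Given $Y_k$, the vector $Y_O$ splits into $n^*$ independent blocks. For $l\le n$ let $x$ and $x'$ be the first and last nodes of $L_l$. Write $s=s_l$, $t=t_l$ and $c=(c_{l1},\dots,c_{le})$. The distribution of block $l$ given $y_k$ is

$$f(y_s\mid y_k)\,f(y_c)\sum_{y_x}f(y_t\mid y_k,y_s,y_c,y_x)\,f(y_x,y_{x'}). \tag{9}$$

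The table $f(y_x,y_{x'})$ has rank at most $m_l(d)$, since the variables of $L_l$ form a Markov chain.

Fix $y_s$. The sum of (9) over $y_t$ is a multiple of the fixed function $f(y_c)f(y_{x'})$. For each $y_c$ and each of the first $d_t-1$ levels of $t$, expression (9) lies in the row space of $f(y_x,y_{x'})$. These quantities determine (9). Hence, as $y_k$ varies, the distributions (9) lie in a space of dimension at most $d_s\{(d_t-1)\delta_l+1\}$. For $l>n$ the block is $(Y_{s_l},Y_{t_l})$, and the same bound holds with $\delta_l=1$.

The distributions of $Y_O$ given $y_k$ thus span at most $\Phi$ dimensions. The upper bound follows because $Y_k,Y_O,Y_{w_1},\dots,Y_{w_q},Y_i$ form a Markov chain.

Under the further conditions, let each dividing node copy its parent. Let $Y_c$ and $Y_x$ be uniform, and let $Y_x$ be copied along $L_l$. Each level of $k$ may select, separately for each block, any value of $Y_s$ and any function $f(1\mid y_k,y_c,y_x)$ for the binary $Y_t$. These choices span $d_s(\delta_l+1)$ dimensions in block $l$, so their products span $\Phi$ dimensions. Assign $\Phi$ linearly independent products to the levels of $k$.

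Extend these probability vectors to a basis by adding point masses. Map the first $\Phi$ basis vectors to the distinct point masses at $w_1$, and the others to any point mass. This linear map preserves total mass, so it is a signed kernel for $w_1$. Let the later relays and $i$ copy $Y_{w_1}$, and let $Y_k$ be uniform. The table is then diagonal of rank $\Phi$, and lemma 1 applies. □

*Lemma 6* (conditional rank). Let $\rho$ be the largest rank of a matrix of $\mathcal H$ at the level vector $d$. Then

$$R_C(d)=\min(d_i,d_k,\rho\Psi).$$

*Proof.* Fix $y_C$. The kernel of a dividing node becomes a function of the variable at its only parent. The kernels at $i$, $k$, the $s_l$, the relays and the leaves each become a function of one variable, because any parents of these nodes are dividing nodes. Every variable concerned belongs to a parent of some link, so all these functions can be absorbed into links.

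The kernel at $t_l$ remains a kernel given $(y_k,y_{s_l})$. The table therefore has the form

$$\sum_{y_\alpha,y_\omega,y_s,y_t}\Lambda(y_k,y_\alpha)\,X(y_\alpha,y_\omega)\prod_{l=1}^{n^*}f(y_{t_l}\mid y_k,y_{s_l})\;\Lambda'(y_\omega,y_s,y_t,y_i), \tag{10}$$

where $X$ is a matrix of $\mathcal H$, and $y_s$ and $y_t$ now collect all the $y_{s_l}$ and $y_{t_l}$. Conversely, every expression (10) arises from signed kernels, on taking the absorbed kernels to be uniform.

The kernels of $t_l$ given $s_l$ span the arrays whose sum over $y_{t_l}$ is constant in $y_{s_l}$. This space has dimension $(d_{t_l}-1)d_{s_l}+1$.

Before $\Lambda'$ is applied, row $y_k$ of (10) is the tensor product of an arbitrary vector in the row space of $X$ with one arbitrary such kernel for each $l$. These products span $\mathrm{rank}(X)\Psi$ dimensions. The $d_k$ rows can be chosen separately, and $\Lambda'$ is an arbitrary linear map into $d_i$ dimensions. The result follows from lemma 1. □

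### 6.3. The main result

*Theorem 2* (loss of completeness encodes solutions). From any simple system in $n$ unknowns we can construct a parent graph, nodes $i$ and $k$, a conditioning set $C$ and disjoint non-empty node sets $L_1,\dots,L_n$ with the following properties, where $m_l(d)=\min_{v\in L_l}d_v$.

(a) If $m(d)$ is not a solution, then $R_\emptyset(d)\le R_C(d)$.

(b) Every solution equals $m(d)$ for some level vector with $R_\emptyset(d)=d_i>R_C(d)$.

In particular, completeness is preserved by conditioning on $C$ if and only if the system has no solution.

*Proof.* After adding an unknown if necessary, we may suppose that the last unknown occurs in no equation. Use the graph of Section 6.1 and write $m=m(d)$.

For $l\le n$ we have $\gamma_l\ge K$, and hence

$$(d_{t_l}-1)\gamma_lm_l+1\le(d_{t_l}-1)(\gamma_l/K)(Km_l+1).$$

For each of the $(n+1)e$ indices $l>n$ we have $d_{t_l}\le2(d_{t_l}-1)$, and these factors 2 multiply to $K^{n+1}$. Substitution in (8) gives

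$$\Phi\le\gamma F(m)\prod_{l=1}^{n^*}d_{s_l}(d_{t_l}-1)\le\gamma F(m)\Psi. \tag{11}$$

The first inequality is an equality if all the $t_l$ and $c_{lj}$ are binary.

For part (a) put $h=R_\emptyset(d)$. By lemma 5, the nodes $i$ and $k$ and all relays have at least $h$ levels, and $\Phi\ge h$. Since values are non-decreasing, the value of $\mathcal H$ is at least $\gamma A(m)$. By lemma 4 this is at least $\gamma F(m)$. Lemma 3(ii) gives $\rho\ge\min\{h,\gamma F(m)\}$, so that $\rho\Psi\ge h$ by (11). Lemma 6 now gives $R_C(d)\ge h$.

For part (b) let $m$ be a solution. Give all nodes of $L_l$ exactly $m_l$ levels. Make all other leaves, all controls, all links and all $t_l$ binary, and give each $s_l$ the same number $\sigma$ of levels. Then

$$\Phi=\sigma^{n^*}K^nF(m).$$

Give $i$, $k$ and all relays $\Phi$ levels, and give each dividing node as many levels as its parent. Lemma 5 shows that $R_\emptyset(d)=\Phi=d_i$. By lemmas 3(i), 4 and 6,

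$$R_C(d)\le(\sigma+1)^{n^*}K^nA(m)\le(\sigma+1)^{n^*}K^n\{F(m)-1\}.$$

This is less than $\Phi$ when $\sigma$ is sufficiently large.

The final assertion follows from (a) and (b), because $R_C(d)\le d_i$ always holds. □

## 7. Using the results

### 7.1. Consequences for graphical criteria

*Corollary 1* (no criterion for preservation of completeness).

(a) No algorithm decides property (3) from the parent graph, $i$, $k$ and $C$. This remains true for inputs in which every cut for $C$ is a cut for $\emptyset$.

(b) There is no computable function $\beta$ such that, whenever (3) fails, it fails at a level vector with all $d_v\le\beta(|N|)$.

(c) No sound system of rules with mechanically checkable finite derivations establishes all true instances of (3).

*Proof.* The first claim in (a) follows from theorem 2 and the undecidability of simple systems. For the second, note that the cut condition can be checked. If it fails for the graph of theorem 2, then by theorem 1 there is a $d$ with $R_\emptyset(d)>R_C(d)$, and the system has a solution by theorem 2(a). An algorithm for the remaining inputs would therefore decide solvability.

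A bound as in (b) would reduce (3) to finitely many rank calculations, each possible by lemma 1.

Given rules as in (c), we could search alternately for a derivation and for a level vector violating (3). Exactly one search would succeed, contradicting (a). □

The result has a direct reading for instrumental variables. For an outcome $Y_0$, the equation

$$E\{Y_0-h(Y_i,Y_C)\mid Y_k,Y_C\}=0$$

determines a solution $h$ uniquely precisely when $Y_i\mid Y_k$ is complete at every level of $Y_C$. It is thus undecidable whether, in a given graph and for some numbers of levels, stratifying by given covariates destroys generic uniqueness of $h$.

### 7.2. Scope of the results

For specified numbers of levels, both ranks can be calculated by lemma 1. What cannot exist is a general method that, like the edge matrix calculus for independence, gives conclusions valid for all numbers of levels at once. Theorem 1 shows that such a method does exist if ranks are compared only up to a constant factor.

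The graphs in theorem 2 are large, and neither the size of $C$ nor the number of parents of a node is bounded. We have not settled the question under such bounds, nor the converse question of whether completeness given $C$ entails completeness in the margin.
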